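# Honest credible balls that match any estimator up to the rate of testing in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study regression on a regular grid, with Gaussian noise of known variance and the empirical $L_2$ loss. The regression function $f$ is known to lie in a Besov body $\mathcal F^*$ with $s>1/p$ and $p,q\ge1$. Let $\widehat f$ be any estimator. We prove that there is a prior on $\mathcal F^*$ whose credible ball, computed from all the data and not inflated, has two properties. Its coverage is at least the nominal one, up to an arbitrarily small fixed margin, uniformly over $\mathcal F^*$. For every $f\in\mathcal F^*$, the expected excess of its radius over the realized loss $\|\widehat f-f\|$ is at most a constant times the minimax rate of testing. This remainder has the optimal order when $s>1/4$. A version of the result holds for every compact class. The prior comes from a fixed point theorem and is not explicit.

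**Key words:** Confidence balls, credible sets, loss estimation, adaptive estimation, Stein's formula

## 1 Introduction

Suppose we observe $f(i/N)+w_i$, $i=1,\dots,N$, where the $w_i$ are independent $\mathcal N(0,\sigma_w^2)$ variables and $\sigma_w$ is known. Errors are measured in the norm $\|f\|^2=N^{-1}\sum_if(i/N)^2$. We identify $f$ with its coefficient vector in a basis that is orthonormal for this norm. The model becomes

$$y=f+\sigma g,\qquad g\sim\mathcal N(0,I_N),\qquad \sigma=\sigma_w/\sqrt N,\tag{1}$$

and $\|\cdot\|$ becomes the Euclidean norm.

An adaptive estimator does not report its own accuracy. Juditsky and Lambert-Lacroix [11] asked how much of that accuracy can be certified when $f$ belongs to a known Besov class $\mathcal F^*$. They split the data into two independent copies $y\pm\sigma\xi$, where $\xi$ is artificial standard Gaussian noise. A wavelet threshold estimator is computed from one copy and its loss is estimated from the other. On each Besov subclass, the resulting ball has a radius of the order of the estimation rate of the subclass plus the rate of testing $\rho_N^*$ on $\mathcal F^*$. Both terms are necessary. Related results are due to Li [14], Baraud [1], Cai and Low [4], and Robins and van der Vaart [17].

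These methods restrict the estimator or change the data it receives. Balls based on unbiased risk estimation [18, 3, 2] need a regular estimator. Splitting [11, 17, 16] accepts any estimator, but runs it at a higher noise level. This preserves the rates of wavelet estimators, but it can ruin an estimator that works near a recovery threshold (see Section 3).

Bayesian credible balls use all the data, but their coverage can fail badly [5, 9]. For the adaptive priors of Szabó, van der Vaart and van Zanten [19], coverage is obtained by inflating the radius and removing part of the parameter space. Over a limited range of Sobolev classes, the same authors avoid the removal by choosing the prior from the data through risk estimation [20].

### 1.1 Problem statement

**Definition 1 (Honest ball)** *A random closed ball $\mathcal B$ is honest of level $1-\alpha$ on a class $\mathcal F$ if $P_f(f\in\mathcal B)\ge1-\alpha$ for all $f\in\mathcal F$.*

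As observed in [11], no honest ball is smallest at every $f$. For that reason balls are compared there by their worst-case orders on Besov subclasses. We return to the comparison at individual functions.

An honest ball supplies an estimator, its center, whose loss is at most the radius with high probability. We ask for a converse. *Given any estimator, is there an honest ball whose radius is at most the loss of that estimator plus $O(\rho_N^*)$, at every $f$?* We look for such a ball in the following family.

**Definition 2 (Credible ball)** *Let $\pi$ be a prior on a compact class $\mathcal F$, with posterior $\Pi(\cdot\mid y)$ and posterior mean $m_\pi$. Put*

$$r_\pi=\max\bigl\{x\ge0:\ \Pi\bigl(h:\|h-m_\pi\|\ge x\mid y\bigr)\ge\alpha\bigr\}.$$

*The credible ball $\mathcal B_\pi$ of level $1-\alpha$ is the closed ball with center $m_\pi$ and radius $r_\pi$.*

Thus $r_\pi$ is a posterior $(1-\alpha)$-quantile of the distance to the posterior mean, and $\Pi(\mathcal B_\pi\mid y)\ge1-\alpha$.

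### 1.2 Result summary

The answer is positive. Theorem 1 gives, for every measurable $\widehat f$ and every $0<\varepsilon\le1$, a prior $\pi$ such that $\mathcal B_\pi$ is honest of level $1-(1+\varepsilon)\alpha$ on $\mathcal F^*$ and

$$\sup_{f\in\mathcal F^*}E_f\bigl(r_\pi-\|\widehat f-f\|\bigr)_+\le C\rho_N^*.\tag{2}$$

The constant does not depend on $\widehat f$. The loss in (2) is the realized loss on the original data, and its coefficient is one. So the price of confidence is an additive rate of testing, whatever structure the estimator exploits.

The same prior has two more properties. First, $r_\pi$ estimates the loss of $m_\pi$ from both sides at the rate $\rho_N^*$. Second, given any $M$ estimators, the prior can be chosen so that the quadratic risk of $m_\pi$ is at most the pointwise minimum of their risks plus $O(\sigma\varphi_N^*\log(M+1))$. Here $\varphi_N^*$ is the estimation rate on $\mathcal F^*$. Oracle inequalities without splitting are classical for structured estimators such as projections [13], with a smaller remainder. Here the estimators are arbitrary.

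The idea of obtaining frequentist coverage of a credible set from a fixed point in the space of priors is due to Müller and Norets [15]. To obtain (2) we combine it with two facts that we prove for *every* prior on $\mathcal F^*$ at the given noise level. On average over the data, the posterior concentrates on a spherical shell of thickness $O(\rho_N^*)$. Also, mixing several priors increases the Bayes risk very little. The splitting of [11] is used to prove these facts, but it plays no part in the procedure.

## 2 Functional classes

Let $N=2^J$, and use a discrete orthonormal wavelet basis. Write $f=(f_0,\dots,f_J)$, where $f_0$ has one coordinate and $f_j$ has $2^{j-1}$ coordinates for $j\ge1$. For $1\le p,q\le\infty$, $s>1/p$ and $L\ge\sigma$, set

$$\mathcal F^*=\Bigl\{f:\ \Bigl(\sum_j\bigl(2^{j(s+1/2-1/p)}\|f_j\|_p\bigr)^q\Bigr)^{1/q}\le L\Bigr\},$$

with the usual change for $q=\infty$. This set is compact, convex and symmetric. With $\bar s=s-(\frac1{2p}-\frac14)_+$, define

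$$\varphi_N^*=\sigma(L/\sigma)^{1/(2s+1)},\qquad \rho_N^*=\sigma(L/\sigma)^{1/(4\bar s+1)},\qquad k^*=(\rho_N^*/\sigma)^4.\tag{3}$$

The first two quantities are the usual rates of estimation [6] and of testing [12]. We use the fact that the minimax quadratic risk on $\mathcal F^*$ is at most $C(s,p)(\varphi_N^*)^2$ [6].

To a general compact class $\mathcal F\subset\mathbf R^N$, for any $N$, we attach two numbers. Both refer to an observation $z\sim\mathcal N(f,2\sigma^2I_N)$ with doubled variance. The first is given by

$$\varphi^2=\inf_t\sup_{f\in\mathcal F}E_f\|t(z)-f\|^2.$$

The second measures how well one can estimate the loss of a *fixed* candidate. It is any $\rho\ge0$ for which there is a measurable function $Q(a,z)$ with

$$E_f\bigl(Q(a,z)-\|f-a\|^2\bigr)^2\le\rho^4+16\sigma^2\|f-a\|^2\tag{4}$$

for all $f\in\mathcal F$ and $a\in\operatorname{conv}\mathcal F$. We put

$$\Lambda^2=\rho^2+\sigma\varphi\log(e+\varphi/\sigma)+\sigma^2.\tag{5}$$

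Section 5.5 shows that $\Lambda\le C(s,p)\rho_N^*$ for $\mathcal F=\mathcal F^*$ and a suitable $\rho$.

## 3 Lower bounds

The first statement is essentially Proposition 2 of [11]. We include a short proof for the present norm.

**Proposition 1** *Let $s>1/4$, and fix $L$ and $\sigma_w$. There is $c>0$ such that, for all large $N$, the radius $r$ of every honest ball of level $7/8$ on $\mathcal F^*$ satisfies $E_0r\ge c\rho_N^*$.*

Taking $\widehat f\equiv0$ and $f=0$ shows that no honest ball of this level satisfies (2) with $o(\rho_N^*)$ on the right.

The second statement concerns the cost of combining arbitrary estimators.

**Proposition 2** *Let $N\ge2$, $R=\sqrt{2\log N}$ and $\mathcal F=\{0,\sigma Re_1,\dots,\sigma Re_N\}$, where the $e_i$ are the coordinate vectors. There are estimators $\widehat f_1,\widehat f_2$ and an absolute constant $c>0$ such that every estimator $t$ satisfies*

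$$\max_{f\in\mathcal F}\Bigl(E_f\|t-f\|^2-\min_{i=1,2}E_f\|\widehat f_i-f\|^2\Bigr)\ge c\sigma^2R\ge c\sigma\varphi.$$

This class also illustrates the limitation of splitting. It is standard that the nonzero coordinate can be located above the amplitude $\sigma\sqrt{2\log N}$ and not below it. So with $R=\sqrt{3\log N}$, the minimax risk is $o(\sigma^2)$ given $y$, but of order $\sigma^2\log N$ given $y+\sigma\xi$.

## 4 Honest credible balls

An estimator below is any measurable function of $y$.

**Theorem 1** *Let $\mathcal F^*$ be as in Section 2. Let $0<\alpha\le1/2$ and $0<\varepsilon\le1$, and let $\widehat f_1,\dots,\widehat f_M$ be estimators. There is a prior $\pi$ on $\mathcal F^*$ such that, for every $f\in\mathcal F^*$:*

1. *the credible ball covers,*
$$P_f(f\in\mathcal B_\pi)\ge1-(1+\varepsilon)\alpha;\tag{6}$$
2. *its radius estimates the loss of its center,*
$$E_f\bigl(r_\pi-\|m_\pi-f\|\bigr)^2\le\frac{C(\rho_N^*)^2}{\alpha\varepsilon};\tag{7}$$
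3. *the realized loss of its center satisfies*
$$E_f\bigl(\|m_\pi-f\|-\|\widehat f_1-f\|\bigr)_+\le\frac{C\rho_N^*}{\varepsilon};\tag{8}$$
4. *the risk of its center satisfies*
$$E_f\|m_\pi-f\|^2\le\min_{i\le M}E_f\|\widehat f_i-f\|^2+\frac{C\sigma\varphi_N^*\log(M+1)}{\varepsilon}.\tag{9}$$

*The constant $C$ depends only on $s$ and $p$.*

Theorem 1 follows from a result that needs neither convexity nor smoothness of the class.

**Theorem 2** *For every compact $\mathcal F\subset\mathbf R^N$, Theorem 1 holds with $\mathcal F$, $\Lambda$ and $\varphi$ in place of $\mathcal F^*$, $\rho_N^*$ and $\varphi_N^*$, and with an absolute constant $C$.*

**Comments:** Inequalities (7) and (8) give (2) with $\widehat f=\widehat f_1$. In particular, with $C$ now depending also on $\alpha$ and $\varepsilon$,

$$E_fr_\pi\le E_f\|\widehat f-f\|+C\rho_N^*\qquad\text{for all }f\in\mathcal F^*.$$

Every bound on the expected loss of an estimator therefore passes to the radius of an honest ball, with its constant unchanged. A rate-adaptive $\widehat f$ gives the adaptivity of [11], now attained by a posterior distribution. No function is removed from $\mathcal F^*$.

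The theorem also compares credible balls with arbitrary confidence balls. Take any honest ball of level $1-\beta$ with radius $r'$, and let $\widehat f$ be its center. By (2) and Markov's inequality,

$$\sup_{f\in\mathcal F^*}P_f\bigl(r_\pi>r'+x\rho_N^*\bigr)\le\beta+C/x,\qquad x>0.$$

In this sense honest credible balls form a complete class, up to the rate of testing.

For fixed $L$, $\sigma_w$ and $\varepsilon$, the remainder in (9) is $o((\rho_N^*)^2)$ as long as $\log M$ is below a small power of $N$. Proposition 2 shows that its factor $\sigma\varphi$ cannot be improved in Theorem 2, already for $M=2$.

For any compact class we may take $Q(a,z)=\|z-a\|^2-2N\sigma^2$ and $t(z)=z$. This gives $\Lambda\le C\sigma N^{1/4}\sqrt{\log(N+1)}$, however large the class is. Up to the logarithm, this is the order of Li's lower bound [14].

The results have limits. The prior depends on $N$, $\sigma$, $\alpha$, $\varepsilon$ and the estimators, though not on the data, and we give no efficient way to compute it. The ball is centered at $m_\pi$ rather than at $\widehat f$. We do not claim that the loss of $\widehat f$ itself can be estimated from both sides at the rate $\rho_N^*$.

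## 5 Proofs

By scaling we take $\sigma=1$. For a real random variable $U$ we write $[U]_2=(EU^2)^{1/2}$.

### 5.1 Proof of Proposition 1

The assumptions give $\bar s>1/4$, so $k^*=o(N)$. Choose a level with $n\asymp k^*$ coordinates, and let $c_0>0$ be small. We define a prior supported on this level.

If $p\ge2$, give the coordinates independent symmetric values $\pm c_0n^{-1/4}$. If $p<2$, form $d=\lfloor\sqrt n\rfloor$ disjoint groups of $d$ coordinates. Independently in each group, give one uniformly chosen coordinate a symmetric value $\pm c_0$.

By (3), the Besov norm of these vectors is $O(c_0L)$, so they belong to $\mathcal F^*$ when $c_0$ is small. They have a common Euclidean norm $\delta\asymp c_0\rho_N^*$. The second moment under $P_0$ of the likelihood ratio of the mixture is, in the two cases,

$$\cosh^n(c_0^2/\sqrt n)\qquad\text{and}\qquad\bigl(1+(\cosh c_0^2-1)/d\bigr)^d.$$

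For small $c_0$ the mixture is therefore within $1/8$ of $P_0$ in total variation.

Consider the event that the ball contains $0$ and $2r<\delta$. By honesty it has probability at most $1/8$ under the mixture, hence at most $1/4$ under $P_0$. Honesty at $0$ then gives $P_0(2r\ge\delta)\ge5/8$. ∎

### 5.2 Proof of Proposition 2

Let $p_0$ be the density of $y$ under $f=0$, and let $p_1$ be its density under the uniform prior on the other $N$ points. Take $\widehat f_1=0$, and let $\widehat f_2$ be the posterior mean for that uniform prior. Averaging over $f$ shows that the maximum in the statement is at least

$$\frac12\int\|t\|^2p_0+\frac12\int\|t-\widehat f_2\|^2p_1\ge\frac12\int\|\widehat f_2\|^2\frac{p_0p_1}{p_0+p_1}.\tag{10}$$

We have $p_1/p_0=\sum_i\ell_i$, where $\ell_i=e^{R(y_i-R)}$ and $E_0\ell_i=1/N$. Put

$$G_i=\Bigl\{R\le y_i\le R+1/R,\ \sum_{k\ne i}\ell_k\le2\Bigr\}.$$

Independence and Markov's inequality give $P_0(G_i)\ge c/(NR)$. Since $\ell_i\ge1$ on $G_i$, no point lies in more than three of these events. On $G_i$ we also have $p_1\ge p_0$ and $\|\widehat f_2\|\ge R\ell_i/\sum_k\ell_k\ge R/3$. Hence (10) is at least $c'R$. Finally, the estimator $0$ shows that $\varphi\le R$. ∎

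### 5.3 Bounds that hold for every prior

Let $\mu$ be any probability measure on $\mathcal F\times\{1,\dots,M+2\}$. Draw $(f,I)$ from $\mu$, and then draw $y$ from (1). We call $I$ the label. In this subsection $E$ is the joint expectation and $C$ is an absolute constant. Put $b=\Lambda^2$ and

$$m=E(f\mid y),\quad X=f-m,\quad A=E(XX^T\mid y),\quad v=\operatorname{tr}A,\quad T=E(\|X\|^2X\mid y).$$

Since $\mathcal F$ is compact, the functions $m,A,v,T$ of $y$ are smooth and bounded, with bounded derivatives. Differentiating the posterior gives

$$\nabla m=A,\qquad\nabla v=T.\tag{11}$$

Let $\xi\sim\mathcal N(0,I_N)$ be independent of everything else. Given $(f,I)$, the vectors $y'=y+\xi$ and $y''=y-\xi$ are independent $\mathcal N(f,2I_N)$. Put

$$a=E(f\mid y'),\qquad g''=y''-f=g-\xi.$$

Then $a\in\operatorname{conv}\mathcal F$. The conditional law of $(f,I)$ given $(y,\xi)$ is its law given $y$. A Bayes risk does not exceed the minimax risk, so

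$$Ev=E\|X\|^2\le E\|f-a\|^2\le\varphi^2.\tag{12}$$

**Lemma 1** *Let $\psi=\psi(f,I,y)$ be square integrable and smooth in $y$, with bounded gradient $\nabla\psi$ in $y$. If $E(\nabla\psi\mid y)=0$, then*

$$|E\langle X,\nabla\psi\rangle|\le\sqrt2\,\varphi\,[\psi]_2.$$

**Proof:** Condition on $(f,I,y')$. Then $y=(y'+f+g'')/2$ with $g''\sim\mathcal N(0,2I_N)$, and $f-a$ is fixed. Gaussian integration by parts gives

$$E\bigl(\langle f-a,g''\rangle\psi\bigr)=E\langle f-a,\nabla\psi\rangle.$$

The vector $m-a$ is a function of $(y,\xi)$, so $E\langle m-a,\nabla\psi\rangle=0$. The right side thus equals $E\langle X,\nabla\psi\rangle$. On the left, apply the Cauchy–Schwarz inequality and $E\langle f-a,g''\rangle^2\le2\varphi^2$. ∎

The first application bounds the gain from knowing the label. By the relation of [10], this gain is twice the derivative, in the signal-to-noise ratio, of the mutual information between $I$ and $y$.

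**Lemma 2** *Let $m_I=E(f\mid y,I)$. Then*

$$E\|m_I-m\|^2\le\Delta:=\sqrt2\,\varphi\log\bigl(e(M+2)\bigr).$$

**Proof:** Discard the labels of zero mass. Let $P_i(y)$ be the posterior probability of label $i$, and take $\psi=\log P_I(y)$. Then $\nabla\psi=m_I-m$, which has conditional mean zero given $y$. Moreover, $E\langle X,\nabla\psi\rangle=E\|m_I-m\|^2$.

We have $E(1/P_I)\le M+2$, and $\log^2x$ is concave for $x\ge e$. Hence

$$E\psi^2\le E\log^2(e/P_I)\le\log^2\bigl(e(M+2)\bigr).$$

Apply Lemma 1. ∎

The next lemma is the main estimate. Define

$$V=E\frac{(\|X\|^2-v)^2}{v+b},\qquad D=E\left(\frac{2\operatorname{tr}A^2}{v+b}+\frac{\|T\|^2}{(v+b)^2}\right).$$

Both are finite. The quantity $D$ is suggested by the evolution of $\log(v+b)$ under stochastic localization [7], although the proof does not use that process.

**Lemma 3** *We have $V+D\le Cb$.*

**Proof:** We bound each of $D$ and $V$ in terms of the other. Recall from (5) that $b=\rho^2+\varphi\log(e+\varphi)+1$. In particular $\varphi\le b$.

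*Step 1: a bound on $D$.* Take

$$\psi=\frac{\|X\|^2-v}{v+b}+\log(1+v/b).$$

By (11),

$$\nabla\psi=-\frac{2AX}{v+b}-\frac{(\|X\|^2-v)T}{(v+b)^2}.$$

Thus $E(\nabla\psi\mid y)=0$ and $E\langle X,\nabla\psi\rangle=-D$. By the concavity of $\log^2(e+x)$ and (12),

$$[\psi]_2\le\sqrt{V/b}+\log(e+\varphi^2/b)\le\sqrt{V/b}+\log(e+\varphi).$$

Lemma 1 now gives

$$D\le\sqrt2\bigl(\sqrt{bV}+b\bigr).\tag{13}$$

*Step 2: a weighted Stein formula.* Let $U$ be a bounded smooth vector field with bounded derivative, evaluated at $y=f+g$ with $f$ fixed. Stein's second order identity [18, 2] states that

$$E\bigl(\langle U,g\rangle-\operatorname{div}U\bigr)^2=E\|U\|^2+E\operatorname{tr}\bigl((\nabla U)^2\bigr).$$

Put $\omega=(v+b)^{-1/2}$ and $S=\langle X,g\rangle+v$. We apply the identity to $U=-\omega X$ and then average over $f$. Here

$$\nabla U=\omega A-X(\nabla\omega)^T,\qquad \langle U,g\rangle-\operatorname{div}U=\langle\nabla\omega,X\rangle-\omega S.$$

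The cross term in $\operatorname{tr}((\nabla U)^2)$ is $-2\omega\langle\nabla\omega,AX\rangle$, which has mean zero. Also $E\|U\|^2=E(\omega^2v)\le1$, and

$$E\bigl(\langle\nabla\omega,X\rangle^2\mid y\bigr)\le v\|\nabla\omega\|^2\le\frac{\|T\|^2}{4(v+b)^2}.$$

It follows that $[\langle\nabla\omega,X\rangle-\omega S]_2^2\le1+D/2$ and $[\langle\nabla\omega,X\rangle]_2^2\le D/4$. Therefore

$$[\omega S]_2\le1+\tfrac32\sqrt D.\tag{14}$$

*Step 3: a bound on $V$.* Let $d=m-a$, so that $f-a=X+d$. We have

$$\begin{aligned}
\|X\|^2&=\|f-a\|^2+\|d\|^2-2\langle d,y-a\rangle+2\langle d,g\rangle,\\
\langle d,g\rangle&=\langle f-a,g''\rangle+\langle X,\xi\rangle+\langle d,\xi\rangle-\langle X,g\rangle.
\end{aligned}$$

Hence there is a function $H$ of $(y,\xi)$ alone such that

$$\|X\|^2-H=\bigl(\|f-a\|^2-Q(a,y'')\bigr)+2\langle f-a,g''\rangle+2\langle X,\xi\rangle-2S.\tag{15}$$

The conditional mean of $\|X\|^2$ given $(y,\xi)$ is $v$, and $\omega$ depends only on $y$. So $\sqrt V\le[\omega(\|X\|^2-H)]_2$.

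Apply (4) conditionally on $(f,y')$, and use (12). The first three terms on the right of (15) have $[\cdot]_2$-norms at most $\rho^2+4\varphi$, $2\sqrt2\varphi$ and $2\varphi$. These sum to at most $9b$. Since $\omega\le b^{-1/2}$ and $b\ge1$, inequality (14) gives

$$\sqrt V\le11\sqrt b+3\sqrt D.\tag{16}$$

Substituting (16) into (13) yields $D\le\sqrt2(12b+3\sqrt{bD})$. Thus $D\le Cb$, and then $V\le Cb$. ∎

**Lemma 4** *For every estimator $\widehat f$,*

$$E\bigl(\|X\|-\sqrt v\bigr)^2\le Cb,\qquad E\bigl(\|X\|-\|\widehat f-f\|\bigr)_+\le C\sqrt b.$$

**Proof:** If $v\ge b$, then $(\|X\|-\sqrt v)^2\le2(\|X\|^2-v)^2/(v+b)$. If $v<b$, the conditional mean of $(\|X\|-\sqrt v)^2$ given $y$ is at most $2v<2b$. The first expectation is thus at most $2V+2b$.

For the second, let $u=u(y)$ be a unit vector parallel to $\widehat f-m$, chosen arbitrarily if $\widehat f=m$. Projecting orthogonally to $u$ gives

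$$\|\widehat f-f\|^2\ge\|X\|^2-\langle u,X\rangle^2.$$

So $G=(\|X\|-\|\widehat f-f\|)_+$ satisfies $G\|X\|\le\langle u,X\rangle^2$.

If $2\|X\|\ge\sqrt{v+b}$, this gives $G\le2\langle u,X\rangle^2/\sqrt{v+b}$. Otherwise $2\|X\|\le\sqrt v+\sqrt b$, and so $G\le\|X\|\le\bigl|\|X\|-\sqrt v\bigr|+\sqrt b$. Finally,

$$E\frac{\langle u,X\rangle^2}{\sqrt{v+b}}=E\frac{\langle u,Au\rangle}{\sqrt{v+b}}\le E\sqrt{\frac{\operatorname{tr}A^2}{v+b}}\le\sqrt D.$$

Lemma 3 and the first bound complete the proof. ∎

### 5.4 Proof of Theorem 2

We use Ky Fan's inequality [8]. Let $\mathcal M$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\Psi:\mathcal M\times\mathcal M\to\mathbf R$ be lower semicontinuous in its first argument and concave in its second. If $\Psi(\mu,\mu)\le1$ for every $\mu$, then some $\mu^*$ satisfies $\Psi(\mu^*,\nu)\le1$ for every $\nu$.

The theorem is trivial if $\mathcal F$ is a single point. Otherwise $\varphi>0$. Projection onto $\operatorname{conv}\mathcal F$ does not increase the loss at any $f\in\mathcal F$, so we may assume that the $\widehat f_i$ are bounded.

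Let $\mathcal M$ be the set of probability measures on $\mathcal F\times\{1,\dots,M+2\}$, with the weak topology. It is compact, convex and metrizable. For $\mu\in\mathcal M$, let $m,v,r,\mathcal B$ be the posterior quantities defined by its first marginal. Put

$$\kappa(y)=\int\bigl(\|h-m\|-\sqrt v\bigr)^2\,\Pi(dh\mid y)$$

and

$$\Gamma(\mu,f)=\frac1bE_f\Bigl\{\bigl(\|f-m\|-\sqrt v\bigr)^2+\kappa\Bigr\}+\frac1{\sqrt b}E_f\bigl(\|f-m\|-\|f-\widehat f_1\|\bigr)_+.$$

By Lemma 4, the $\mu$-average of $\Gamma(\mu,f)$ is at most an absolute constant $C_1$. We assign one requirement to each label:

$$F(\mu;f,i)=\begin{cases}
\dfrac{\varepsilon}{4\Delta}\bigl(E_f\|m-f\|^2-E_f\|\widehat f_i-f\|^2\bigr),&i\le M,\\[2ex]
\dfrac{P_f(f\notin\mathcal B)}{(1+\varepsilon)\alpha},&i=M+1,\\[2ex]
\dfrac{\varepsilon}{4C_1}\Gamma(\mu,f),&i=M+2.
\end{cases}$$

This function is bounded. Set $\Psi(\mu,\nu)=\int F(\mu;f,i)\,\nu(df,di)$, which is affine in $\nu$.

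**Semicontinuity.** Let $\mu_k\to\mu$, and fix $y$. The likelihood is positive and continuous on $\mathcal F$, so the posteriors converge weakly. Hence $m$, $v$, $\kappa$ and the posterior law of $\|h-m\|$ all converge.

If $x>r$, the limiting law gives mass less than $\alpha$ to the closed set $[x,\infty)$. By the portmanteau theorem, the same holds for large $k$. So $r$ is upper semicontinuous in $\mu$, and the indicator of $\{\|f-m\|>r\}$ is lower semicontinuous. Fatou's lemma and bounded convergence show that $\Psi(\cdot,\nu)$ is lower semicontinuous.

**The diagonal.** Use the joint law of Section 5.3. Given $(y,I)$, the conditional quadratic risk is minimized by $m_I$. Hence, by Lemma 2,

$$E\Bigl(1_{I\le M}\bigl(\|m-f\|^2-\|\widehat f_I-f\|^2\bigr)\Bigr)\le E\bigl(1_{I\le M}\|m_I-m\|^2\bigr)\le\Delta.$$

The joint probability of $\{f\notin\mathcal B\}$ is at most $\alpha$, because $\Pi(\mathcal B\mid y)\ge1-\alpha$. For the last two labels the integrands are nonnegative, so the restriction to the label may be dropped. Thus

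$$\Psi(\mu,\mu)\le\frac\varepsilon4+\frac1{1+\varepsilon}+\frac\varepsilon4\le1.$$

**Conclusion.** Take $\mu^*$ from Ky Fan's inequality, and let $\pi$ be its first marginal. Choosing point masses for $\nu$ gives $F(\mu^*;f,i)\le1$ for every $f\in\mathcal F$ and every $i$.

The labels $i\le M$ give (9), and the label $M+1$ gives (6). The last label gives $\Gamma(\mu^*,f)\le4C_1/\varepsilon$, which implies (8).

It remains to prove (7). Each of the events $\{\|h-m\|\ge r\}$ and $\{\|h-m\|\le r\}$ has posterior probability at least $\alpha$. Hence $\alpha(r-\sqrt v)^2\le\kappa$, and

$$E_f\bigl(r-\|m-f\|\bigr)^2\le\frac{2b}{\alpha}\Gamma(\mu^*,f)\le\frac{8C_1\Lambda^2}{\alpha\varepsilon}.$$

∎

### 5.5 Proof of Theorem 1

Constants here depend only on $s$ and $p$. We verify (4) with $\rho^4\le Ck^*$, using the selection statistic of [11].

Fix $f,a\in\mathcal F^*$, and put $\beta=f-a\in2\mathcal F^*$. Split $z-a$ into independent vectors $u',u''\sim\mathcal N(\beta,4I_N)$. Choose $j^*$ with $k^*\le2^{j^*}<2k^*$, and define

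$$\lambda_j=\begin{cases}0,&j\le j^*,\\8\sqrt{j-j^*},&j>j^*,\ p<2,\\\infty,&j>j^*,\ p\ge2.\end{cases}$$

Let $\chi_{jk}$ be the indicator of $|u'_{jk}|\ge\lambda_j$, and put

$$Q=\sum_{j,k}\bigl((u''_{jk})^2-4\bigr)\chi_{jk}.$$

Averaging $Q$ over the auxiliary noise makes it a function of $(a,z)$ and does not increase its quadratic error. Conditioning on $u'$ gives

$$E\bigl(Q-\|\beta\|^2\bigr)^2\le32\sum_{j,k}E\chi_{jk}+16\|\beta\|^2+[B]_2^2,\qquad B=\sum_{j,k}\beta_{jk}^2(1-\chi_{jk}).\tag{17}$$

If $p\ge2$, at most $2k^*$ coordinates are selected, and $B\le CL^22^{-2sj^*}\le C\sqrt{k^*}$.

Let $p<2$, and put $\gamma=p(s+1/2)-1>0$. By (3), $L^p=(k^*)^{\gamma+1/2}$. So for $j=j^*+l$ with $l\ge1$,

$$\|\beta_j\|_p^p\le C\sqrt{k^*}\,2^{-\gamma l}.$$

At such a level, a coordinate is selected only if its signal or its noise is at least $\lambda_j/2$ in absolute value. Therefore

$$\sum_{j,k}E\chi_{jk}\le2k^*+\sum_{l\ge1}\bigl(2^{j^*+l+1}e^{-2l}+C\sqrt{k^*}\,2^{-\gamma l}\bigr)\le Ck^*.$$

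If $|\beta_{jk}|>2\lambda_j$, then $P(\chi_{jk}=0)\le e^{-\beta_{jk}^2/32}$. Treating this case and its complement separately, we get for $j>j^*$

$$\beta_{jk}^2\,P(\chi_{jk}=0)^{1/2}\le C\lambda_j^{2-p}|\beta_{jk}|^p.$$

Minkowski's inequality then gives

$$[B]_2\le C\sqrt{k^*}\sum_{l\ge1}l^{1-p/2}2^{-\gamma l}\le C\sqrt{k^*}.$$

In both cases (17) proves (4) with $\rho\le C\rho_N^*$.

Finally, $\varphi\le C\varphi_N^*=CL^{1/(2s+1)}$ by [6], while $(\rho_N^*)^2=L^{1/(2\bar s+1/2)}$. Since $L\ge1$ and $2\bar s+1/2<2s+1$,

$$1+\varphi\log(e+\varphi)\le C(\rho_N^*)^2.$$

Thus $\Lambda\le C\rho_N^*$, and Theorem 2 applies. ∎
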